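# Learning the Distribution of Conformity from a Single Snapshot of Opinions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Friedkin–Johnsen model each user has two hidden parameters, a conformity value and an innate opinion, but expresses only one number. Das, Gollapudi, Khan and Paes Leme asked whether conformity can be inferred from one equilibrium snapshot. Their method takes the distribution of conformity as an input. We give two settings in which this distribution can be learned from the snapshot itself, without covariates, interventions or history.

In the first, the graph is any connected undirected graph of bounded degree, and the hidden types form an unknown pairwise Markov random field with a positive Lipschitz interaction. Conformity values stay away from 0 and 1, and types have a positive Lipschitz density near the two most stubborn extremes. In polynomial time we recover both the type distribution of the field (for each common degree) and the interaction (between well-populated types), with error $(\log n)^{-c}$. On no graph can an estimator guarantee error $o((\log n)^{-2})$ for the type distribution.

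In the second, users are assigned arbitrarily to the cells of a known grid of conformity and opinion buckets. Types are independent and uniform within cells, and conformity values stay away from 0. On any directed graph of bounded average degree, we recover the fraction of users in each cell with error $O(n^{-1/5}\log n)$.

## 1. INTRODUCTION

Friends in a social network tend to express similar opinions. They may have been alike to begin with (*homophily*), or they may have moved toward each other (*conformity*). The difference matters in applications, since methods for debiasing polls [6] and for choosing whom to persuade [10] need to know how strongly users conform.

The Friedkin–Johnsen model [8] gives each user an innate opinion and a conformity parameter. Das et al. [5] posed the problem of recovering conformity from a single equilibrium, and observed that it has $n$ equations in $2n$ unknowns. They select a solution using a homophily score and a coarse conformity distribution supplied from outside, for instance by human annotators. Their analysis concerns the rounding of a linear program, and leaves open what the snapshot itself determines. We ask: *can one snapshot reveal how conformity is distributed in the population, when the homophily is also unknown?*

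There are three obstacles. A user's own opinion feeds back into what she hears from her neighbors. Her hidden type is correlated with theirs. Finally, there is no outside variation to serve as an instrument.

### Contributions of this study

- **Separating conformity from homophily (Theorem 1).** Suppose types form a pairwise Markov random field on a connected undirected graph of bounded degree, under assumptions (A1)–(A3) of Section 3. We learn the joint law of conformity and innate opinion in this field for every common degree. We also learn the homophily interaction between well-populated types. Both are nonparametric, and the error is $(\log n)^{-c}$. No decay of correlations is needed, so homophily may have any fixed strength.
- **A lower bound on every graph (Theorem 2).** In the same class, error of order $(\log n)^{-2}$ for the type distribution is unavoidable. The minimax rate is therefore $(\log n)^{-\Theta(1)}$. We do not determine the exponent.
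- **A polynomial rate for the coarse distribution (Theorem 3).** Suppose types are independent and uniform within known buckets, with conformity parameters bounded away from 0. Then the bucket fractions that [5] takes as input can be estimated at rate $n^{-1/5}\log n$ on directed graphs of bounded average degree. The assignment of users to buckets may be adversarial.

All three results concern distributions. We do not recover the type of an individual user.

## 2. RELATED WORK

Methods for identifying Friedkin–Johnsen parameters commonly use trajectories, several topics, or observed innate opinions; see the survey [17]. The single-snapshot question is from [5].

In econometrics, the feedback between a user and her peers is Manski's reflection problem [13]. Bramoullé, Djebbari and Fortin [4] identify a common peer effect from the covariates of friends of friends, and Jochmans [12] allows peers to be self-selected. Hayes and Levin [11] show that identified peer effects may still be inestimable. Shalizi and Thomas [19] show that latent homophily and contagion are confounded in general. McFowland and Shalizi [15] adjust for homophily when latent positions can be recovered from the graph. Our graph is fixed and need carry no such information.

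The closest work on heterogeneous effects is by Masten [14], who uses exogenous covariates to identify marginal distributions of random coefficients in simultaneous equations. Without feedback, random coefficient regression is a tomography problem [2], and logarithmic rates are known when the exogenous regressor has limited variation [9]. We are not aware of earlier finite-sample guarantees for the distribution of a heterogeneous peer effect from the outcomes alone of one network.

We borrow several ideas. Lemma 1 adapts the Rosenblatt transform [18] to feedback, and Lemma 2 uses a median argument like that of [7]. Lemma 3 is classical filtered backprojection, and Theorem 2 uses the usual invisible oscillations of limited-angle tomography. Assumption (A3) resembles the anchor assumption for topic models [1]. Conditioning on the complement of separated windows is Besag's coding method [3], and Section 6 uses a change-point kernel as in [16].

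## 3. OPINION MODEL

Let $G=(V,E)$ have $n$ users and no loops. User $i$ listens to a set $N_i$ of $d_i\ge1$ neighbors, and $\mathbf P$ is the averaging matrix, with $\mathbf P_{ij}=1/d_i$ for $j\in N_i$. Fix $\Lambda\ge3$ and put $\gamma=1-1/\Lambda$.

User $i$ has a *type* $\theta_i=(\alpha_i,z_i)$ in $\Theta_0=[1/\Lambda,1]\times[-1,1]$. Here $z_i$ is her innate opinion and $\alpha_i$ is her conformity parameter. As in [5], large $\alpha_i$ means stubborn. Writing $\ell_\theta(m)=\alpha z+(1-\alpha)m$, the expressed opinions are the unique solution of

$$y_i=\ell_{\theta_i}(m_i),\qquad m=\mathbf Py. \tag{1}$$

We observe only $G$ and $y\in[-1,1]^n$.

We use the maximum norm for vectors and the induced norm for matrices. Two facts will recur. First, for two type profiles, $|y_j-y_j'|\le3|\theta_j-\theta'_j|+\gamma|m_j-m_j'|$. Hence

$$|y_i-y'_i|\le3\sum_j(\mathbf I-\gamma\mathbf P)^{-1}_{ij}\,|\theta_j-\theta'_j|. \tag{2}$$

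Second, for a set $S$ of users, solving the equations outside $S$ gives

$$m_S=e+\mathbf Ry_S,\qquad \mathbf R\ge0,\quad\|\mathbf R\|\le1. \tag{3}$$

This map sends $[-1,1]^S$ into itself. The vector $e$ depends only on the types outside $S$, and $\mathbf R$ only on their conformity parameters.

**The population.** In Sections 4 and 5, $G$ is connected and undirected, with degrees at most $\Delta$. The types have joint law proportional to

$$\prod_{i\in V}\mu_{d_i}(d\theta_i)\prod_{\{i,j\}\in E}\phi(\theta_i,\theta_j). \tag{4}$$

The probability measures $\mu_d$ and the symmetric *homophily interaction* $\phi>0$ are unknown. We assume the following.

- **(A1)** Each $\mu_d$ is supported in $\Theta=[1/\Lambda,\alpha^*]\times[-1,1]$, for an unknown $\alpha^*\in[2/\Lambda,\gamma]$. We call $\theta^\pm=(\alpha^*,\pm1)$ the *corners*.
- **(A2)** $\log\phi$ is $\Lambda$-Lipschitz on $\Theta^2$, and $\phi(\cdot,\theta^+)=1$.
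- **(A3)** Within distance $1/\Lambda$ of each corner, $\mu_d$ has a density $f_d$ with respect to the uniform law on $\Theta$. There, $\log f_d$ is $\Lambda$-Lipschitz and $|\log f_d|\le\Lambda$.

Away from the corners, $\mu_d$ is arbitrary. The condition $\phi(\cdot,\theta^+)=1$ is a normalization, since factors depending on one endpoint can be moved into $\mu_d$. It makes $\mu_d$ the law of a user of degree $d$ whose neighbors all have type $\theta^+$.

We measure error in the Wasserstein distance $W_1$, the largest difference between expectations of a 1-Lipschitz function. Positive constants $C,c$ depend only on $\Lambda$ and $\Delta$, and may change between occurrences. Given an accuracy $\delta\in(0,1/2)$, "poly" denotes a quantity of the form $(C/\delta)^C$.

## 4. CONFORMITY EXTRACTION

If experiments were allowed, we would surround a user with users of known type, flip some of their opinions, and watch her respond. A large snapshot contains such experiments by chance. We show how to select them without bias, where to look for them, and how to read their outcomes.

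### 4.1 Ranks

Let $H(t,m)=\Pr[\ell_\theta(m)\le t]$ for $\theta$ uniform on $\Theta$. The *rank* of user $j$ is $U_j=H(y_j,m_j)$.

**LEMMA 1.** *Fix the types outside a set $A$, and draw those in $A$ independently and uniformly from $\Theta$. Then the ranks $(U_j)_{j\in A}$ are independent and uniform on $[0,1]$.*

PROOF. Allow users to respond to $m_j$ by arbitrary $\gamma$-Lipschitz functions. By contraction, there is still a unique equilibrium. The quantile $Q(u,m)=\inf\{t:H(t,m)\ge u\}$ is $\gamma$-Lipschitz in $m$, because every $\ell_\theta$ is.

Fix $j\in A$ and condition on the randomness of all other users. If we hold $y_j=t$ and let the others equilibrate, then $m_j=M(t)$ for a 1-Lipschitz function $M$. For any $\gamma$-Lipschitz response $f$ of user $j$, the function $t-f(M(t))$ is strictly increasing and vanishes at $y_j$. Thus

$$y_j\le t\iff f(M(t))\le t.$$

Taking $f=\ell_{\theta_j}$ shows that $y_j$ has distribution function $H_j(t)=H(t,M(t))$. It has no atoms, because $\ell_\theta(m)$ has none. So $U_j=H_j(y_j)$ is uniform and independent of the conditioning.

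Taking $f=Q(U_j,\cdot)$ gives the equilibrium value $\inf\{t:H_j(t)\ge U_j\}$, which almost surely equals the original $y_j$. We may therefore replace $j$'s response by $Q(U_j,\cdot)$. The equilibrium is unchanged, and the users are still driven by independent variables, with $U_j$ in place of $\theta_j$. Repeat this for each user of $A$. □

### 4.2 Probes

Fix $\bar\alpha\in[1/\Lambda,\gamma]$, which will be an estimate of $\alpha^*$. All bounds below are uniform in $\bar\alpha$. Put $b=1-\bar\alpha$, and let

$$\mathbf F=(1-b)(\mathbf I-b\mathbf P)^{-1}$$

be the Friedkin–Johnsen matrix for uniform conformity $\bar\alpha$.

A *$(K,\eta)$-probe* is a connected *window* $X\subseteq V$ with some marked users. These are a *core* $S$, which is a user $\{i\}$ or an edge $\{i,j\}$, distinct *switches* $v_{l,s}$ for $1\le l\le K$ and $s\in S$, and one further user $v_0$. We require:

- **(P1)** The switches and $v_0$ are neither in nor adjacent to $S$. All neighbors of marked users lie in $X$.
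- **(P2)** Every switch $v$ has $\mathbf F_{iv}\le\eta$, and $\mathbf F_{ix}\le\eta\mathbf F_{iv}$ for all $x\notin X$.
- **(P3)** For each $l$, every $\xi\in\mathbb R^S$ can be written as $\sum_st_s\mathbf F_{S,v_{l,s}}$ with $\sum_s|t_s|\mathbf F_{i,v_{l,s}}\le C|\xi|$.

**LEMMA 2.** *Let $K,1/\eta\le\mathrm{poly}$, and let $n$ exceed a suitable poly. Every user is the core of a $(K,\eta)$-probe, and is within distance poly of an edge that is the core of one. The windows have at most poly users and can be found in polynomial time.*

PROOF. The function $g(i,v)=\mathbf F_{iv}/d_v\in(0,1]$ is symmetric. It satisfies $g(i,v)\ge(b/d_i)\sum_{j\in N_i}g(j,v)$, with equality for $i\ne v$. This has two consequences.

1. Moving either argument along an edge changes $g$ by a factor of at most $\Delta/b$.
2. If $i\ne v$, some $j\in N_i$ has $g(j,v)\ge g(i,v)/b$.

By symmetry and the second property, every $v$ has an *ascending path* to $i$, along which $g(i,\cdot)$ grows by a factor of at least $1/b$ per step. Hence $c^{\mathrm{dist}(i,v)+1}\le g(i,v)\le b^{\mathrm{dist}(i,v)}$.

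Take the least $r\ge3$ with $\Delta b^r\le\eta$. Let $N=C(K+\Delta^{r+1})\le\mathrm{poly}$ for a large integer $C$, and let $Y_i$ consist of $N$ users with the largest values of $g(i,\cdot)$. Ascending paths from $Y_i$ stay in $Y_i$, so this set is connected and contains $i$.

Let $X$ be the set of users within distance $r$ of $Y_i$, so that $|X|\le N\Delta^{r+1}$. An ascending path from $x\notin X$ is still outside $Y_i$ after $r$ steps. Therefore $g(i,x)\le b^rg(i,v)$ for every $v\in Y_i$.

Thus (P1) and (P2) hold whenever the switches and $v_0$ are chosen in $Y_i$ at distance more than $r$ from $i$. This excludes at most $\Delta^{r+1}$ users. For $S=\{i\}$, (P3) is immediate.

For an edge, let $\Phi(i)=\sum_{v\in Y_i}\log g(i,v)\in[-CN^2,0]$ and $\sigma=N\log(1/b)/(4\Delta)$. Starting anywhere, move to a neighbor as long as this raises $\Phi$ by more than $\sigma$. Within $CN$ steps we stop at some user $i$.

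By the second property and pigeonhole, some $j\in N_i$ has $g(j,v)/g(i,v)\ge1/b$ for at least $N/(2\Delta)$ users $v\in Y_i$. These users contribute at least $2\sigma$ to the sum

$$\sum_{v\in Y_i}\log\frac{g(j,v)}{g(i,v)}\le\Phi(j)-\Phi(i)\le\sigma .$$

Each term is at least $-\log(\Delta/b)$, so at least $cN$ terms are negative.

For each $l$, choose one switch with ratio at least $1/b$ and one with ratio below $1$. Since $\mathbf F_{S,v}=\mathbf F_{iv}\cdot(1,\,g(j,v)/g(i,v))$, and the two ratios are bounded and separated, (P3) follows. □

### 4.3 Reading a Probe

We observe the point $w=(y_S,m_S)$. It lies on the affine space $\{w_\theta(m):m\in\mathbb R^S\}$, where $w_\theta(m)=((\ell_{\theta_s}(m_s))_{s\in S},m)$. Integrals over this space determine the core types.

**LEMMA 3.** *Let $h:\Theta_0^S\to\mathbb R$ have supremum norm and Lipschitz constant at most $C$. There is a function $\Psi(y,m)$, with supremum norm and Lipschitz constant at most poly, that vanishes for $|m|>\mathrm{poly}$ and satisfies*

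$$\Big|\int_{\mathbb R^S}\Psi(w_\theta(m))\,dm-h(\theta)\Big|\le\delta\qquad\text{for all }\theta\in\Theta_0^S.$$

PROOF. Use the bi-Lipschitz coordinates $a=\alpha z$ and $\beta=1-\alpha$. Extend $h$ to a $C$-Lipschitz function supported in $[-2,2]^{2|S|}$. Convolve it at scale $1/L$ with a real Schwartz kernel of integral one whose Fourier transform is supported in the unit cube. This gives

$$h(a,\beta)=\int\hat h(\xi,\xi')e^{\mathrm i(\xi\cdot a+\xi'\cdot\beta)}\,d\xi\,d\xi'+O(1/L),$$

where $\hat h$ is bounded by $C$, is $C$-Lipschitz, and is supported in $[-L,L]^{2|S|}$.

Since $|S|\le2$, deleting the region where some $|\xi_s|<L^{-4}$ costs another $O(1/L)$. Substitute $\xi'_s=\xi_sm_s$. What remains is $\int\Psi(w_\theta(m))\,dm$, with

$$\Psi(y,m)=\operatorname{Re}\int_{\min_s|\xi_s|\ge L^{-4}}\hat h\big(\xi,(\xi_sm_s)_s\big)\,e^{\mathrm i\xi\cdot y}\prod_s|\xi_s|\,d\xi .$$

This function vanishes for $|m|>L^5$, and its supremum norm and Lipschitz constant are $O(L^5)$. Take $L=C/\delta$. □

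Real opinions are bounded, so we must simulate the large values of $m$ in this integral. A *pattern* is a set $J$ of switches. It calls the users of $J\cup\{v_0\}$ *negative*, and the rest of $X\setminus S$ *positive*. Let $w^J$ be the value of $w$ when the negative users are given type $(\bar\alpha,-1)$ and the positive users $(\bar\alpha,1)$.

Each window shows us only one pattern. We therefore need a formula that is additive over patterns.

**LEMMA 4.** *There are $K,1/\eta\le\mathrm{poly}$ with the following property. Given a probe from Lemma 2 and a 1-Lipschitz $h:\Theta_0^S\to[-1,1]$, one can construct a polynomial $q$ and numbers $\lambda_J$ such that*

$$\Big|\sum_J\lambda_J\,q(w^J)-h(\theta_S)\Big|\le C\delta \tag{5}$$

*for all core types and all types outside $X$. Moreover $\sum_J|\lambda_J|\le e^{\mathrm{poly}}$, and $q$ has supremum norm and Lipschitz constant at most poly on $[-1,1]^{2|S|}$.*

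PROOF. *Step 1: the effect of a switch.* Let $\mathbf D$ be diagonal, with entry $b$ on $X$ and $1-\alpha_x$ at $x\notin X$. Put $\mathbf G=(\mathbf I-\mathbf{DP})^{-1}$. The resolvent identity gives

$$(1-b)\mathbf G-\mathbf F=\mathbf F(\mathbf D-b\mathbf I)\mathbf{PG}.$$

By reversibility, every power of $\mathbf P$ has column sums at most $\Delta$. So $\mathbf{PG}\le\sum_{k\ge0}\gamma^k\mathbf P^{k+1}$ has column sums at most $\Lambda\Delta$. The rows of $\mathbf F$ at adjacent users are comparable. Hence (P2) gives, for every $s\in S$, every $x\in V$ and every switch $v$,

$$|(1-b)\mathbf G_{sx}-\mathbf F_{sx}|\le C\eta\mathbf F_{iv}. \tag{6}$$

Let $\mathbf B=\mathrm{diag}(1-\alpha_s)_{s\in S}$, $a=(\alpha_sz_s)_{s\in S}$ and $\mathbf\Gamma=\mathbf G_{SS}$. Write the core equations as $y_S=[a+(\mathbf B-b\mathbf I)m_S]+bm_S$, and solve (1) using $\mathbf G$. Equating the result with $y_S=a+\mathbf Bm_S$ gives

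$$\mathbf Mm_S=\sum_{x\notin S}\mathbf G_{Sx}\alpha_xz_x+(\mathbf\Gamma-\mathbf I)a,\qquad\mathbf M=\mathbf B-\mathbf\Gamma(\mathbf B-b\mathbf I).$$

With $\mathbf R$ as in (3), we have $\mathbf\Gamma=(\mathbf I-b\mathbf R)^{-1}$, and so $\mathbf M=b\mathbf\Gamma(\mathbf I-\mathbf{RB})$. Thus $\mathbf M$ and its inverse have norm at most $C$. Neither depends on $J$. Setting $\mathbf L\xi=(\mathbf{BM}^{-1}\xi,\mathbf M^{-1}\xi)$, we obtain

$$w^J=w^\emptyset+\sum_{v\in J}k_v,\qquad k_v=-2(1-b)\mathbf L\mathbf G_{Sv}=-2\mathbf L\mathbf F_{Sv}+O(\eta\mathbf F_{iv}). \tag{7}$$

*Step 2: reduction to a polynomial.* Let $\mathbf M_0(\theta_S)$ be the value of $\mathbf M$ when all users outside $X$ also have conformity $\bar\alpha$. It is a known function of $\theta_S$, and (6) gives $\det\mathbf M=\det\mathbf M_0+O(\eta)$.

Apply Lemma 3 to $h/|\det\mathbf M_0|$, and substitute $m=m^\emptyset+\mathbf M^{-1}\xi$, where $m^\emptyset$ is the second component of $w^\emptyset$. For a suitable $T\le\mathrm{poly}$,

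$$\int_{|\xi|\le T}\Psi(w^\emptyset+\mathbf L\xi)\,d\xi=h(\theta_S)+O(\delta+\eta). \tag{8}$$

All arguments of $\Psi$ here lie in a centered cube $\mathcal Q$ of radius $CT\ge1$. Bernstein approximation gives a polynomial $q$, of total degree at most some $K\le\mathrm{poly}$, within $\delta/T^2$ of $\Psi$ on $\mathcal Q$. So (8) also holds for $q$. The choices of $T$ and $K$ do not depend on $\eta$ or on the probe.

*Step 3: extrapolation.* Work in the space of polynomials of degree at most $K$, with the supremum norm on $\mathcal Q$. By Markov's polynomial inequality, the derivative $\partial_k$ along a vector $k$ has operator norm at most $4K^2|k|$. Translation by $k$ is the operator $e^{\partial_k}$.

Fix $|\xi|\le T$. By (P3), there are known coefficients $t_{l,s}$, linear in $\xi$, with $\sum_st_{l,s}\mathbf F_{S,v_{l,s}}=-\xi/2$. Writing $k_{l,s}$ for $k_{v_{l,s}}$, define

$$D_l=\sum_st_{l,s}\big(e^{\partial_{k_{l,s}}}-1\big),\qquad E_l=D_l-\partial_{\mathbf L\xi}.$$

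By (7), (P2) and (P3), both $|\sum_st_{l,s}k_{l,s}-\mathbf L\xi|$ and $\sum_s|t_{l,s}||k_{l,s}|^2$ are at most $CT\eta$. Hence $\|E_l\|\le CK^4T\eta$ once $\eta\le c/K^2$.

All these operators commute. Expanding $D_l=E_l+\partial_{\mathbf L\xi}$ and using $\binom{K-j}{r}(K-j-r)!=(K-j)!/r!$ gives

$$\sum_{I\subseteq[K]}\frac{(K-|I|)!}{K!}\prod_{l\in I}D_l=\sum_{I\subseteq[K]}\frac{(K-|I|)!}{K!}\Big(\sum_{r=0}^{K-|I|}\frac{\partial_{\mathbf L\xi}^{\,r}}{r!}\Big)\prod_{l\in I}E_l. \tag{9}$$

Apply both sides to $q$ and evaluate at $w^\emptyset$. The switches are distinct, so by (7) the left side is $\sum_J\lambda_J(\xi)q(w^J)$ with known coefficients. These are at most $e^{\mathrm{poly}}$, because $\mathbf F_{iv}\ge c^{|X|}$ for every switch.

On the right, each $E_l$ lowers the degree, so the truncated exponential acts as an exact translation by $\mathbf L\xi$. The term $I=\emptyset$ equals $q(w^\emptyset+\mathbf L\xi)$. The other terms total at most $(e^{CK^4T\eta}-1)\|q\|$ in absolute value. Choose $\eta=1/\mathrm{poly}\le\delta$ to make this at most $\delta/T^2$. Then $\lambda_J=\int_{|\xi|\le T}\lambda_J(\xi)\,d\xi$ satisfies (5), by (8). □

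Identity (9) is what keeps the windows small. Although the coefficients $\lambda_J$ are exponentially large, the uncertainty $\eta$ about the rest of the network is amplified only polynomially.

### 4.4 The Estimator

Let $\chi(u)=(2/\varepsilon)(1-u/\varepsilon)_+$, which integrates to one on $[0,1]$. The *weight* of a pattern in a window is

$$\omega_J=\prod_{j\text{ negative}}\chi(U_j)\prod_{j\text{ positive}}\chi(1-U_j).$$

The *shape* of a probe records the degrees of its marked users and the adjacencies among them. Let $\pi$ denote $\mu_{d_i}$ if $S=\{i\}$. If $S=\{i,j\}$, let it denote the probability measure proportional to $\phi\cdot(\mu_{d_i}\otimes\mu_{d_j})$. The following procedure, with parameters $\varepsilon,\zeta,D,n_0$, estimates $\int h\,d\pi$.

1. Compute the maximum of $(y_i-m_i)/(1-m_i)$ over users with $m_i<1$. Round it down to a multiple $\bar\alpha$ of $\zeta$.
2. Choose $n_0$ probes of the same shape whose windows are more than $D$ apart. Construct $q_p$ and $\lambda_{p,J}$ for each probe $p$.
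3. Compute the ranks with $\bar\alpha$ in place of $\alpha^*$, and output

$$\sum_J\frac{\sum_p\omega_{p,J}\,\lambda_{p,J}\,q_p(w_p)}{\sum_p\omega_{p,J}}. \tag{10}$$

If $\bar\alpha\notin[1/\Lambda,\gamma]$ or a step is undefined, output $0$.

**Analysis.** In the next two lemmas, ranks are computed with the true $\alpha^*$.

**LEMMA 5.** *Suppose all types lie in $\Theta$ and $\omega_J>0$. Then the positive users have types within $\rho=C^{|X|}\sqrt\varepsilon$ of $\theta^+$, and the negative users have types within $\rho$ of $\theta^-$.*

PROOF. We may assume $\varepsilon$ is small. For a positive user $j$, consider

$$t=\ell_{\theta^+}(m_j)-y_j=(\alpha^*-\alpha_j)(1-m_j)+\alpha_j(1-z_j).$$

Every type within $t/3$ of $\theta^+$ responds to $m_j$ with a value at least $y_j$. So $ct^2\le1-U_j<\varepsilon$, and both terms on the right are $O(\sqrt\varepsilon)$. In particular $z_j=1-O(\sqrt\varepsilon)$.

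The symmetric argument gives $z_{v_0}\le0$, so $1-y_{v_0}\ge1/\Lambda$. For adjacent users $x,x'$ we have $1-m_x\ge(1-y_{x'})/\Delta$ and $1-y_x\ge(1-m_x)/\Lambda$. Following a path in $X$ from $v_0$ to $j$ gives $1-m_j\ge c^{|X|}$, which bounds $\alpha^*-\alpha_j$. Negative users are treated symmetrically, starting from a neighbor of $S$, which is positive by (P1). □

**LEMMA 6.** *Condition on the types outside $X$. Compute $w$, $w^J$ and $\omega_J$ using any fixed types from $\Theta$ outside $X$. Suppose $|\bar\alpha-\alpha^*|\le\rho\le c/|X|$. Then, for every 1-Lipschitz $\psi$ with $|\psi|\le1$,*

$$\mathbb E[\omega_J\psi(w)]=Z\kappa_J\Big(\int\psi(w^J)\,d\pi(\theta_S)+O(|X|\rho)\Big).$$

*Here $Z$ does not depend on $J$, and $\kappa_J$ is the same for all probes of one shape and all conditionings. Neither depends on $\psi$, and both lie between $C^{-|X|}$ and $C^{|X|}$.*

PROOF. By Lemma 5 and (A3), on $\{\omega_J>0\}$ the measures $\mu_{d_j}$ for $j\in X\setminus S$ have densities. In these densities and in $\phi$, replace each such $\theta_j$ by its corner. This changes (4) by a factor $1+O(|X|\rho)$.

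Every edge with a positive endpoint now contributes $1$. By (P1), these include all edges leaving $S$ or $X$. Collect the factors involving switches or $v_0$ in $\kappa_J$, and the remaining constants in $Z$. Up to the factor above, the conditional law on $\{\omega_J>0\}$ is $Z\kappa_J$ times the product of $\pi$ and the uniform law on $\Theta^{X\setminus S}$. The bounds on $Z$ and $\kappa_J$ follow from (A2) and (A3).

On the same event, $|w-w^J|\le C\rho$ by (2). Finally, for every fixed $\theta_S$, Lemma 1 shows that $\omega_J$ has integral exactly one under the uniform law. □

Call a type $\theta$ *well-populated* if every $\mu_d$ gives mass at least $t^2/\Lambda$ to the ball of radius $t$ around $\theta$, for all $t\le1$.

**THEOREM 1.** *Let $G$ be connected and undirected, with degrees at most $\Delta$. Let the types follow (4) under (A1)–(A3). There is a constant $C=C(\Lambda,\Delta)$, and an algorithm using $n^{O(1)}$ arithmetic operations on input $(G,y,\Lambda,\delta)$, for which each of the following holds with probability at least $1-\delta$.*

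*(a) If at least $\exp((C/\delta)^C)$ users have degree $d$, it outputs $\hat\mu_d$ with $W_1(\hat\mu_d,\mu_d)\le\delta$.*

*(b) If $n\ge\exp((C/\delta)^C)$, it outputs $\hat\phi$ with $|\hat\phi(\theta,\theta')-\phi(\theta,\theta')|\le\delta$ for all well-populated $\theta,\theta'$.*

PROOF. We choose $\varepsilon$, then $\zeta$ and $D$, then $n_0$. They will satisfy $1/\varepsilon,1/\zeta,n_0\le e^{\mathrm{poly}}$ and $D\le\mathrm{poly}$.

*The estimate of $\alpha^*$.* We have $(y_i-m_i)/(1-m_i)=\alpha_i\big(1-\frac{1-z_i}{1-m_i}\big)\le\alpha^*$. If a neighbor of $i$ has negative innate opinion, then $1-m_i\ge1/(\Lambda\Delta)$. If also $|\theta_i-\theta^+|\le c\zeta$, the ratio is at least $\alpha^*-\zeta$.

The graph has an induced matching with $cn$ edges. Given all other types, each of these edges independently has such endpoints with probability at least $c\zeta^2$. So $\bar\alpha\in[\alpha^*-2\zeta,\alpha^*]$ except with probability $e^{-cn\zeta^2}$. This interval contains at most three multiples of $\zeta$. By a union bound we may treat $\bar\alpha$ as fixed.

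*The supply of probes.* Lemma 2 assigns a probe to every eligible user, lying within distance poly of her. There are $e^{\mathrm{poly}}$ shapes, and each window is within distance $D$ of at most $e^{\mathrm{poly}}$ others. Greedy selection therefore finds $n_0$ suitable probes.

*Concentration.* Condition on the types outside all chosen windows. For each probe, form idealized statistics by using $\alpha^*$ in the ranks and resetting the types in the other windows to $\theta^+$. By (4), these statistics are conditionally independent across probes.

The function $H(t,m)$ is the average, over $\alpha\in[1/\Lambda,\alpha^*]$, of $(t-(1-\alpha)m+\alpha)/(2\alpha)$ clipped to $[0,1]$. It is therefore $C$-Lipschitz in $(t,m,\alpha^*)$ for $|t|,|m|\le1$. By (2), idealizing changes each summand of (10) by at most $e^{\mathrm{poly}}\varepsilon^{-|X|-1}(\zeta+\gamma^D)$. Each summand is bounded by $e^{\mathrm{poly}}\varepsilon^{-|X|}$.

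Let $\rho$ be the value in Lemma 5 for the upper bound on window size. By Hoeffding's inequality, we can choose $\zeta\le\rho/2$, $D$ and $n_0$ so that the following holds except with probability $e^{-\mathrm{poly}}$. Every numerator and denominator in (10), divided by $n_0$, is within $\rho$ of the conditional mean of its idealized version.

By Lemma 6, the factor $\kappa_J$ cancels in each ratio. Hence (10) equals

$$\sum_p\frac{Z_p}{\sum_{p'}Z_{p'}}\int\sum_J\lambda_{p,J}\,q_p(w_p^J)\,d\pi+O(e^{\mathrm{poly}}\rho),$$

where the factor $e^{\mathrm{poly}}$ does not depend on $\varepsilon$. Choose $\varepsilon$ to make the last term at most $\delta$. By Lemma 4, the output is $\int h\,d\pi+O(\delta)$.

*Recovering $\mu_d$ and $\phi$.* Apply this, with polynomially smaller accuracy, to a partition of unity by tent functions of mesh $c\delta^6$. Put the estimated masses at the centers of the tents, discard negative masses, and normalize. This gives $\hat\pi$ with $W_1(\hat\pi,\pi)\le\delta^6$. Single-user cores prove (a).

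For (b), use edge cores. Let $I(\theta,\theta')$ be the $\pi$-integral of the product of the unit-height tents of radius $\delta$ at $\theta$ and $\theta'$. Put $o=(\bar\alpha,1)$. If each argument is well-populated or equal to $o$, then $I\ge c\delta^4$, and $\hat\pi$ determines $I$ to within $C\delta^5$. The masses of the tents cancel in the ratio

$$\frac{I(\theta,\theta')\,I(o,o)}{I(\theta,o)\,I(o,\theta')}=\phi(\theta,\theta')\,(1+O(\delta)),$$

where we used (A2). Rescaling $\delta$ proves (b).

Apart from polynomial-time operations on the graph, the algorithm evaluates sums of $e^{\mathrm{poly}}$ terms and integrals of bounded dimension. Riemann sums give the integrals to the required accuracy in $e^{\mathrm{poly}}\le n^{O(1)}$ operations. □

Some degree is shared by at least $n/\Delta$ users, and for it the error is $O((\log n)^{-c})$. Suppose in particular that conformity values are i.i.d. with law $\nu$, independently of the homophilous innate opinions. Then $\nu$ is the first marginal of every $\mu_d$, and is learned at this rate.

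## 5. LIMITS OF CONFORMITY EXTRACTION

Logarithmic error is necessary even without homophily.

**THEOREM 2.** *On every graph with $n\ge2$ users there are two models satisfying (A1)–(A3), with $\phi=1$ and $\mu_d$ independent of $d$, such that the following holds. Under one of them, any given estimator of the conformity marginal has $W_1$ error at least $c/\log^2n$ with probability at least $1/4$.*

PROOF. Let $\mu$ be uniform on $\Theta$, with $\alpha^*=\gamma$. In the coordinates $(a,\beta)=(\alpha z,1-\alpha)$, its density is bounded below.

Take nonzero, nonnegative bump functions $u(a)$ and $v(\beta)$ whose $k$th derivatives are bounded by $C^{k+1}(k!)^2$. Rescalings of $e^{-1/(1-x^2)}$ have this property. Choose $v$ symmetric about a point $\beta_0$, and $u(a)v(\beta)$ supported on types of $\Theta$ with $|z|\le1/2$. Obtain $\mu'$ by adding

$$c\,u(a)v(\beta)\sin(K(\beta-\beta_0))$$

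to the density. Then $\mu'$ is a probability measure that agrees with $\mu$ near the corners. The test function $\sin(K(\beta-\beta_0))/K$ shows that, for large $K$, the conformity marginals are at least $c/K$ apart.

Let $D(t,m)$ be the difference between the values of $\Pr[a+\beta m\le t]$ under the two laws. Its partial derivatives are the integrals of $c\,u(t-\beta m)v(\beta)$ and $-c\,\beta u(t-\beta m)v(\beta)$ against $\sin(K(\beta-\beta_0))$. For $|m|\le1$, these two functions have $k$th derivatives in $\beta$ bounded by $C^{k+1}(k!)^2$. Integrating by parts $\lfloor c\sqrt K\rfloor$ times bounds both partial derivatives by $Ce^{-c\sqrt K}$.

Now change the users from $\mu$ to $\mu'$ one at a time. Given the other types, the snapshot is a function of $y_i$, and (3) gives $m_i=e+ry_i$. Moreover $y_i\le t$ exactly when $\ell_{\theta_i}(e+rt)\le t$. So the two densities of $y_i$ on $[-1,1]$ differ by $\frac{d}{dt}D(t,e+rt)$.

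The two laws of the snapshot are therefore within $Cne^{-c\sqrt K}$ in total variation. This is at most $1/2$ for $K=C\log^2n$. An estimator that was within half the separation with probability above $3/4$ under both laws would contradict this. □

## 6. THE COARSE CONFORMITY DISTRIBUTION

Das et al. group conformity into three buckets, and in their experiments they group opinions into ten. If types are uniform within buckets, we can drop the Markov assumption and obtain a polynomial rate.

In this section $G$ may be directed and have arbitrary degrees. Divide $\Theta_0$ into rectangular cells by a fixed known grid. Each user is assigned to a cell arbitrarily, and the types are then drawn independently and uniformly from the assigned cells. Constants depend only on $\Lambda$ and the grid.

The density of $\theta_i$ equals $\sum_p\kappa_{i,p}\mathbf 1\{\alpha\ge\alpha_p,\,z\ge z_p\}$ almost everywhere, where $p$ ranges over grid points. If her cell is $[\alpha^{(1)},\alpha^{(2)}]\times[z^{(1)},z^{(2)}]$ and has area $A$, then $\kappa_{i,p}=(-1)^{k+l}/A$ at $p=(\alpha^{(k)},z^{(l)})$, and $\kappa_{i,p}=0$ elsewhere. The cell fractions in a set of users are thus fixed linear combinations of the averages of the $\kappa_{i,p}$.

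Fix $p$ and a small bandwidth $h$. Choose an even Lipschitz function $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $\int_0^1t\psi(t)\,dt=1$. Our estimate of $\kappa_{i,p}$ is

$$T_i=\alpha_p(z_p-m_i)\,h^{-2}\psi(u_i/h),\qquad u_i=y_i-\ell_p(m_i).$$

**Analysis.** Let $\mathbb E_i$ denote integration over $\theta_i$ alone.

**LEMMA 7.** $\mathbb E\,|\mathbb E_iT_i-\kappa_{i,p}|\le Cd_i\,h\log(1/h)$.

PROOF. Fix the other types. By (3), $(y_i,m_i)$ lies on a line $m=e+ry$. Parametrize this line by $u=y-\ell_p(m)$, so that $y$ and $m$ are affine in $u$ with bounded slopes. Let $m^*$ be the value of $m$ at $u=0$.

Both $e$ and $m^*$ are affine in the innate opinion of a neighbor of $i$, with slope at least $1/(\Lambda d_i)$. Hence $m^*$ has density at most $Cd_i$. Also, almost surely the line avoids the points $y=m=z^{(l)}$.

The distribution function of $u_i$ is

$$\frac1A\sum_{l=1,2}(-1)^{l-1}\int_{\alpha^{(1)}}^{\alpha^{(2)}}\big(y-m+\alpha(m-z^{(l)})\big)_+\,\frac{d\alpha}\alpha .$$

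The expression in parentheses has slope $s(\alpha)=\frac{1-(1-\alpha)r}{1-(1-\alpha_p)r}$ in $u$. It vanishes at $\alpha=a_l:=(y-m)/(z^{(l)}-m)$. So $u_i$ has an absolutely continuous density $f\le C$, with

$$f'(u)=\frac1A\sum_l(-1)^{l-1}\,\mathbf 1\{\alpha^{(1)}\le a_l\le\alpha^{(2)}\}\,\frac{s(a_l)^2}{a_l\,|z^{(l)}-m|},\qquad \frac{da_l}{du}=\frac{s(a_l)}{z^{(l)}-m}.$$

Put $g(u)=\alpha_p(z_p-m)f(u)$, so that $\mathbb E_iT_i=h^{-1}\int\psi(t)g(ht)\,dt$.

Suppose $|u|\le h$ and the $l$th indicator is on. Then $|z^{(l)}-m|\ge|y-m|\ge|z_p-m|/\Lambda-h$. If $z^{(l)}\ne z_p$, this forces $|z^{(l)}-m|\ge c$. If $z^{(l)}=z_p$, the factor $z_p-m$ in $g$ cancels the denominator. Thus $g$ is $C$-Lipschitz on $[-h,h]$, and $|\mathbb E_iT_i|\le C$.

Consider the finite set of values $m$ at which $\ell_p(m)=\ell_{p'}(m)$ for some grid point $p'\ne p$. It contains $z_p$. Let $\tau$ be the distance from $m^*$ to this set. An indicator switches only where $y=\ell_{p'}(m)$ for a vertex $p'$ of the cell. So if $\tau\ge Ch$, the only possible switch in $[-h,h]$ is at $u=0$, with $p'=p$.

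In that case, since $s(\alpha_p)=1$, the formulas above show that $g'$ jumps by $\kappa_{i,p}$ at $0$ and is $(C/\tau)$-Lipschitz on either side. The moment conditions on $\psi$ give $\mathbb E_iT_i=\kappa_{i,p}+O(h/\tau)$.

In all cases the error is at most $C\min(1,h/\tau)$. Averaging over $m^*$ proves the lemma. □

**LEMMA 8.** *For every set $Q$ of users, $\mathbb E\big(\sum_{i\in Q}(T_i-\mathbb E_iT_i)\big)^2\le C|Q|h^{-3}$.*

PROOF. Given the other types, $u_i$ has bounded density. So each diagonal term is at most $\mathbb ET_i^2\le Ch^{-3}$.

The operators $1-\mathbb E_i$ are commuting orthogonal projections. The cross term for $i\ne j$ therefore equals

$$\mathbb E\Big[T_j\big((T_i-T_i^{j})-(T_i^{i}-T_i^{ij})\big)\Big],$$

where superscripts list the types that are independently resampled. By (2), each of the two inner differences is at most $Ch^{-3}\mathbf W_{ij}$ in absolute value. Here $\mathbf W=(\mathbf I+\mathbf P)(\mathbf I-\gamma\mathbf P)^{-1}$ has row sums $2\Lambda$.

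The integrand vanishes unless $|u_j|\le h$ and one of the four versions of $u_i$ lies in $[-h,h]$. Each of these four joint events has probability at most $Ch^2$:

- If $\theta_i$ is resampled, integrate over its new copy and then over $\theta_j$.
- If only $\theta_j$ is resampled, integrate over the original $\theta_j$ and then over $\theta_i$.
- If neither is resampled, condition on everything except $z_S$, where $S=\{i,j\}$. By (3), $z_S$ and $u_S$ are affine in $y_S$. Their linear parts are $\mathrm{diag}(\alpha_S)^{-1}(\mathbf I-\mathrm{diag}(1-\alpha_S)\mathbf R)$ and $\mathbf I-(1-\alpha_p)\mathbf R$. Both are bounded and have bounded inverses, so $u_S$ has bounded density.

Since $|T_j|\le Ch^{-2}$, the cross term is at most $Ch^{-3}\mathbf W_{ij}$. Sum over $i$ and $j$. □

Taking $h=c(|Q|\bar d^{\,2})^{-1/5}$ in Lemmas 7 and 8 gives the following.

**THEOREM 3.** *Let $G$ be any directed graph without loops and with all out-degrees positive. Assign its users arbitrarily to the cells of a known grid on $\Theta_0$, and draw their types independently and uniformly within these cells. Let $Q$ be any fixed nonempty set of users, with average out-degree $\bar d$. From one snapshot, the fraction of $Q$ in each cell can be estimated in $O(|Q|\bar d)$ arithmetic operations, with expected absolute error at most*

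$$C\,\bar d^{\,3/5}\,|Q|^{-1/5}\log(2|Q|\bar d).$$

## 7. CONCLUSIONS

A snapshot gives half as many equations as there are hidden parameters, yet it can determine how those parameters are distributed. Under (A1)–(A3), on every connected undirected graph of bounded degree, it separates conformity from pairwise homophily, and the minimax error for the type distribution is $(\log n)^{-\Theta(1)}$. When types are uniform within known buckets and the average degree is bounded, it gives the coarse conformity distribution at a polynomial rate, however the buckets are arranged on the graph.

The estimator of Theorem 1 relies on very rare configurations and is not practical. The estimator of Theorem 3 is simple, but it relies on the sharp edges of the buckets, and we have not shown that its exponent is optimal. It remains open whether (A3) can be removed, and whether Theorem 1 extends to homophily on hidden traits other than conformity and opinion.
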